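\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\BB{\mathbb{B}}
\def\DD{\mathbb{D}}
\def\II{\mathbb{I}}
\def\JJ{\mathbb{J}}
\def\RR{\mathbb{R}}
\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\Ex{\mathbf{E}}

\begin{document}
\title{On the Shortest Learning Interval for Multi-step MLE-processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-step MLE-process corrects a preliminary estimator, computed from the
first $n^\delta$ of $n$ observations, by means of the known Fisher information
and $m$ values of the score-function. Repeated scoring is asymptotically
efficient if $\delta>2^{-m}$. We ask how small $\delta$ can be for an arbitrary
adaptive procedure built from the same ingredients, if it must be efficient for
all sufficiently smooth regular Markov sequences. For a scalar parameter the
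exact condition is $\delta>1/F_{2m+1}$, where $F_j$ are the Fibonacci numbers.
For a $d$-dimensional parameter the condition $\delta>2^{-m}$ is necessary if
$m\le\max(d,d^2/75)$, and it is not necessary once $m$ exceeds an explicit
number $r(d)\sim d^2/6$. If the procedure may also use the whole learning
sample, the exact thresholds become $1/F_{2m+2}$ for $d=1$ and $1/(2^{m+1}-1)$
for $m\le\max(d,d^2/75)$.
\end{abstract}

\section{Introduction}

This work concerns the number of observations that a multi-step estimator must
spend on its starting point. Let $X^n=(X_0,\ldots,X_n)$ be a stationary Markov
sequence with transition density $\pi(\vartheta,x,x')$, where $\vartheta$
belongs to an open, convex, bounded set $\Theta\subset\RR^d$. A typical example
is
\begin{equation}\label{ar}
X_j=S(\vartheta,X_{j-1})+\varepsilon_j,\qquad j=1,2,\ldots,
\end{equation}
with i.i.d. noise. Put $\ell=\ln\pi$, denote derivatives in the parameter by
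dots, the Fisher information by $\II(\vartheta)$ and the unit matrix by $\JJ$,
and introduce the averaged score-function
$$
h_k(u)=\frac1k\sum_{j=1}^k\dot\ell(u,X_{j-1},X_j).
$$

Kutoyants and Motrunich \cite{KM16} compute a preliminary estimator
$\bar\vartheta_N$ on the \emph{learning interval} $[0,N]$, $N=[n^\delta]$. At
each time $k>N$ they apply to it Le Cam's correction \cite{LC56}
$u\mapsto u+\II(u)^{-1}h_k(u)$. They prove that one step gives an asymptotically
efficient estimator-process if $\delta>1/2$ and that two steps do if
$\delta>1/4$, and they propose three steps for $\delta>1/8$. The thresholds
$1/2$ and $1/4$ appear also for ergodic diffusions \cite{Kut17} and for the
hidden telegraph process \cite{KK18}. They reflect the doubling of the rate at
each step, which is familiar from the study of iterated estimators by Robinson
\cite{Rob88}, Cheng \cite{Ch10} and Kamatani and Uchida \cite{KU15}. These
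results give sufficient conditions for particular algorithms. We do not know of
an earlier lower bound on the learning interval that is valid for all
algorithms with a given number of steps.

The expensive operation is the evaluation of $h_k$, which takes a pass through
the data. We therefore count these evaluations and leave everything else free.
Let $\kappa\in\{0,1\}$, and put $W=\bar\vartheta_N$ if $\kappa=0$ and $W=X^N$
if $\kappa=1$. An \emph{$m$-step procedure of type $\kappa$} computes
\begin{equation}\label{proc}
u_j=U_j\bigl(W,\omega,h_k(u_0),\ldots,h_k(u_{j-1})\bigr),\qquad j=0,\ldots,m,
\end{equation}
and returns $\vartheta^\star_{k,n}=u_m$. Here $\omega$ is an independent
randomization and the $U_j$ are arbitrary measurable maps with values in
$\Theta$. They may depend on $k,n,\delta$, on the functions $\dot\ell$ and $\II$
and on the rule defining $\bar\vartheta_N$, but not otherwise on the model.
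Repeated scoring is of type 0. Type 1 allows unlimited work on the short
learning sample. It corresponds to the protocol of distributed estimation in
\cite{JLY19}, where one machine sees its own data and receives global
gradients, with $\II$ supplied in addition.

Under the smoothness conditions ${\cal R}_m$ stated below we obtain the
following thresholds. In each case a procedure that is efficient for all models
satisfying ${\cal R}_m$ exists \emph{if and only if} $\delta$ is strictly larger
than the number shown. We use $F_1=F_2=1$, $F_{j+1}=F_j+F_{j-1}$.

\begin{center}
\begin{tabular}{lc|cccc|c}
 & type & $m=1$ & $2$ & $3$ & $4$ & general $m$\\ \hline
$d=1$ & 0 & $1/2$ & $1/5$ & $1/13$ & $1/34$ & $1/F_{2m+1}$\\
$d=1$ & 1 & $1/3$ & $1/8$ & $1/21$ & $1/55$ & $1/F_{2m+2}$\\
$m\le\max(d,d^2/75)$ & 0 & $1/2$ & $1/4$ & $1/8$ & $1/16$ & $2^{-m}$\\
$m\le\max(d,d^2/75)$ & 1 & $1/3$ & $1/7$ & $1/15$ & $1/31$ & $1/(2^{m+1}-1)$
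\end{tabular}
\end{center}

We also show that a procedure of type 0 beats $2^{-m}$ whenever $m>r(d)$, where
$$
r(d)=\left\lceil\frac{(d+1)(d+2)}6\right\rceil\quad(d\ne5),\qquad r(5)=8 .
$$
So repeated scoring has the optimal threshold of type 0 for a number of steps of
exact order $d^2$. In particular, the values $1/2$, $1/4$ and $1/8$ of
\cite{KM16} are optimal in this class precisely when $d\ge1$, $d\ge2$ and
$d\ge3$ respectively.

The upper bounds use classical numerical devices: interpolation with memory,
series reversion and extrapolation of superlinear iterations (Traub
\cite{Tr64}, Ostrowski \cite{Os66}). Brent, Winograd and Wolfe \cite{BWW73}
proved that root-finding from function values has order at most 2. The larger
order $(3+\sqrt5)/2$ is possible here because the Fisher information gives, up
to a small random error, the slope of the score at its unknown root.

The main part of the work is the lower bound. The idea of perturbing a function
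without changing the values already seen comes from \cite{BWW73}, and that of
hiding in a direction orthogonal to all queries from Nemirovski and Yudin
\cite{NY83}. In our problem the perturbation must also preserve the Fisher
information and be the score of a statistical model, and for $m>d$ there is no
orthogonal direction left.

\section{Main result}

The integers $d,m\ge1$ and the numbers $\delta\in(0,1)$, $s\in(0,1]$ are fixed,
and $k=[sn]$. We write
$$
\rho=N^{-1/2},\quad \sigma=\rho^\kappa,\quad \tau=n^{-1/2},\qquad
a_j=F_{2j+1+\kappa},\quad b_j=(1+\kappa)2^j-\kappa .
$$
Then $a_0=b_0=1$ and
\begin{equation}\label{rec}
a_{j+1}=\kappa+a_j+(a_0+\cdots+a_j),\qquad b_{j+1}=\kappa+2b_j .
\end{equation}
Until Section 2.3 the symbols $O$ and $o$ are understood in probability,
uniformly for $\vartheta$ in compact subsets of $\Theta$.

{\it Conditions} ${\cal R}_m$.
\begin{enumerate}
\item {\it The sequence is strictly stationary and
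$\bar\vartheta_N-\vartheta=O(\rho)$.}
\item {\it The function $\ell$ has $m+3$ continuous derivatives in the
parameter, and $\Ex_\vartheta\sup_u\|\partial_u^i\ell(u,X_0,X_1)\|$ is bounded
on compacts for $1\le i\le m+3$.}
\item {\it We have $\Ex_\vartheta h_k(\vartheta)=0$,
$\Ex_\vartheta\dot h_k(\vartheta)=-\II(\vartheta)$ and
$\sqrt k\,h_k(\vartheta)\Rightarrow{\cal N}(0,\II(\vartheta))$. The derivatives
of $h_k$ of orders $0,\ldots,m+1$ at $\vartheta$ differ from their expectations
by $O(k^{-1/2})$.}
\item {\it The matrix $\II(\cdot)$ is positive definite and of class
${\cal C}^{m+2}$.}
\end{enumerate}
These are conditions of the kind used in \cite{KM16}, with more derivatives. We
call a procedure \emph{efficient} if for all $s\in(0,1]$
\begin{equation}\label{eff}
\sqrt k\,(\vartheta^\star_{k,n}-\vartheta)
=\II(\vartheta)^{-1}\sqrt k\,h_k(\vartheta)+o(1)
\Longrightarrow{\cal N}\bigl(0,\II(\vartheta)^{-1}\bigr).
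\end{equation}
Our lower bound excludes even the convergence in law in \eqref{eff}.

All our constructions rest on one expansion. Put $P_k(u)=\II(u)^{-1}h_k(u)$. Its
derivatives up to order $m+2$ are $O(1)$ near $\vartheta$, while
$P_k(\vartheta)=O(\tau)$ and $\dot P_k(\vartheta)=-\JJ+O(\tau)$. Hence, outside
an event of arbitrarily small probability, $P_k$ has a local inverse $G_k$ on a
fixed neighborhood of $0$, with bounded derivatives up to order $m+2$. The root
$$
\hat\vartheta_k=G_k(0)=\vartheta+P_k(\vartheta)+O(\tau^2)
$$
of the likelihood equation satisfies \eqref{eff}. It is thus enough to achieve
$u_m-\hat\vartheta_k=o(\tau)$.

Let $R_N(p)$ be the sum of the terms of degrees $2,\ldots,m+1$ in the Taylor
expansion of $p\mapsto G_N(P_N(\bar\vartheta_N)+p)$. This polynomial is computed
once, by series reversion, from the derivatives of $P_N$ at $\bar\vartheta_N$.
With a point $u_j$ we associate
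\begin{equation}\label{pt}
p_j=P_k(u_j),\qquad t_j=u_j+p_j-\kappa R_N(p_j).
\end{equation}
For $\kappa=0$ this is the ordinary scoring step. If $u_j$ is close to
$\vartheta$, then $u_j=G_k(p_j)$, so $|p_j|\asymp|u_j-\hat\vartheta_k|$ and
\begin{equation}\label{exp}
t_j=\hat\vartheta_k+\DD_kp_j+\psi(p_j),\qquad \DD_k=\dot G_k(0)+\JJ=O(\tau),
\end{equation}
where $\psi(p)=G_k(p)-G_k(0)-\dot G_k(0)p-\kappa R_N(p)$. By ${\cal R}_m$ the
derivatives up to order $m+1$ of $P_N$ at $\bar\vartheta_N$ and of $P_k$ at
$\hat\vartheta_k$ differ by $O(\rho)$. The same is then true for the inverse
functions. Therefore
\begin{equation}\label{psi}
\psi(0)=0,\quad\dot\psi(0)=0,\qquad
\partial^i\psi(p)=O(\sigma+|p|),\quad 2\le i\le m+1 .
\end{equation}
If a formula below is undefined or gives a point outside $\Theta$, we keep the
previous point (initially $\bar\vartheta_N\in\Theta$).

\subsection{Case $d=1$}

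Repeated scoring takes $u_{j+1}=t_j$ and discards $t_0,\ldots,t_{j-1}$. We use a
weighted mean of all of them. Put $u_0=\bar\vartheta_N$ and
\begin{equation}\label{mean}
u_{j+1}=\frac{\sum_{i=0}^j\lambda_it_i}{\sum_{i=0}^j\lambda_i},\qquad
\lambda_i=\frac1{p_i^2}\prod_{l\le j,\ l\ne i}\frac1{p_i-p_l}.
\end{equation}
Thus $u_1=t_0$ and $u_2=(p_0^2t_1-p_1^2t_0)/(p_0^2-p_1^2)$. For $\kappa=0$ this
needs exactly as many values of $h_k$ and $\II$ as repeated scoring.

\begin{theorem}\label{T1}
Let $d=1$ and let the conditions ${\cal R}_m$ hold. If
$\delta>1/F_{2m+1+\kappa}$, then the $m$-step procedure \eqref{pt},
\eqref{mean} of type $\kappa$ is efficient.
\end{theorem}

{\bf Proof.} The sum $\sum_i\lambda_if(p_i)$ is the divided difference of
$f(p)/p^2$ at $p_0,\ldots,p_j$. Hence
$$
\sum_i\lambda_i=\frac{(-1)^j}{p_0\cdots p_j}\sum_i\frac1{p_i},\qquad
\sum_i\lambda_ip_i=\frac{(-1)^j}{p_0\cdots p_j}.
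$$
Further, $\sum_i\lambda_i\psi(p_i)$ is the divided difference of $\psi$ at
$0,0,p_0,\ldots,p_j$. By \eqref{psi} it is $O(\sigma)$ if $j<m$ and all
$p_i=O(\rho)$. So \eqref{exp} gives
$$
u_{j+1}-\hat\vartheta_k=
\frac{\DD_k+O(\sigma\,|p_0\cdots p_j|)}{1/p_0+\cdots+1/p_j}.
$$
We have $p_0=O(\rho)$. Suppose that $p_{i+1}=O(\rho|p_i|)$ for $i<j$. If some
$p_i$ vanishes, then $u_i=\hat\vartheta_k$ and the procedure stays at this point.
Otherwise the nodes are distinct and the denominator is at least $1/(2|p_j|)$ in
modulus, so that
$$
|p_{j+1}|\asymp|u_{j+1}-\hat\vartheta_k|
=O\bigl(|p_j|\,(\tau+\sigma|p_0\cdots p_j|)\bigr).
$$
In particular $p_{j+1}=O(\rho|p_j|)$, and the induction continues. The same
estimate and \eqref{rec} yield $u_j-\hat\vartheta_k=O(\rho^{a_j}+\rho\tau)$ for
all $j\le m$. For $j=m$ and $\delta a_m>1$ this is $o(\tau)$. \hfill$\square$

\subsection{Case of arbitrary $d$}

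The leading error of a scoring step comes from the cubic term of the
log-likelihood. In dimension one a single earlier value of the score determines
this term. In dimension $d$ the required number of values is given by the
theorem of Alexander and Hirschowitz \cite{AH95} (see also \cite{BO08}):
\emph{the cubic forms in $d$ variables whose gradients vanish at $r$ general
points form a space of dimension $\max\bigl(\binom{d+2}3-rd,0\bigr)$, unless
$(d,r)=(5,7)$.} Real points are Zariski dense. Hence for $r=r(d)$ we can fix
$e_0,\ldots,e_{r-1}\in\RR^d$ such that $B\mapsto(\nabla B(e_j))_{j<r}$ is
injective on cubic forms.

\begin{theorem}\label{T2}
Let the conditions ${\cal R}_m$ hold.

{\rm(i)} If $\delta>1/b_m$, then the $m$-step procedure $u_0=\bar\vartheta_N$,
$u_{j+1}=t_j$ of type $\kappa$ is efficient.

{\rm(ii)} If $m>r(d)$ and $\delta>1/(2^m+1)$, then there is an efficient
$m$-step procedure of type $0$.
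\end{theorem}

For $\kappa=0$ part (i) is the known result on repeated scoring.

{\bf Proof.} (i) By \eqref{exp} and \eqref{psi},
$t_j-\hat\vartheta_k=O(\tau|p_j|+\sigma|p_j|^2)$. Induction gives
$u_j-\hat\vartheta_k=O(\rho^{b_j}+\rho\tau)$.

(ii) By (i) we may suppose that $\delta\le2^{-m}$. Put $\varrho_0=\rho\ln n$ and
$\varrho_{j+1}=\varrho_j^2\ln n$, so that $\tau\le\varrho_j^2$ for $j<m$. Let
$e_j=0$ for $j\ge r=r(d)$ and define
$$
u_0=\bar\vartheta_N+\varrho_0e_0,\qquad u_j=t_{j-1}+\varrho_je_j,\quad 1\le j<m.
$$
By induction $u_j-\hat\vartheta_k=\varrho_j(e_j+o(1))$ and
$t_j-\hat\vartheta_k=O(\varrho_j^2)$. Let $t=t_{m-1}$ and let $B$ be the cubic
Taylor term of the averaged log-likelihood at $\hat\vartheta_k$. Since
$\dot h_k(\hat\vartheta_k)+\II(t)=O(\varrho_{m-1}^2)$,
\begin{equation}\label{cub}
h_k(u_j)=-\II(t)(u_j-\hat\vartheta_k)+\nabla B(u_j-\hat\vartheta_k)
+O(\varrho_j^3),\qquad j<m.
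\end{equation}
For $j<r\le m-1$ we may replace $\hat\vartheta_k$ by $t$ here, because
$\varrho_{m-1}^2=O(\varrho_j^3)$. Let the cubic form $\tilde B$ be the least
squares solution of
$$
\nabla\tilde B\bigl((u_j-t)/\varrho_j\bigr)
=\varrho_j^{-2}\bigl[h_k(u_j)+\II(t)(u_j-t)\bigr],\qquad j<r.
$$
As $(u_j-t)/\varrho_j\to e_j$, the matrix of this system tends to an injective
one, and $\tilde B=B+O(\varrho_0)$. Finally put
$$
u_m=u_{m-1}+\II(t)^{-1}\bigl[h_k(u_{m-1})-\nabla\tilde B(u_{m-1}-t)\bigr].
$$
By \eqref{cub}, $u_m-\hat\vartheta_k=O(\varrho_0\varrho_{m-1}^2)$. This is
$\rho^{2^m+1}$ times a power of $\ln n$, hence $o(\tau)$. \hfill$\square$

\subsection{Lower bound}

We first construct the models. They have independent observations, which form a
particular Markov sequence.

Let ${\cal P}$ be the space of polynomials on $\RR^d$ of degree at most
$D=2m+2$, taken modulo constants and equipped with a Euclidean norm. Let
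${\cal A}\subset{\cal P}$ be spanned by the monomials of degree at least 3. If
the part of degree $D$ of $V\in{\cal P}$ is positive definite, let $\varepsilon$
have density proportional to $e^{-V}$ and define $\Gamma(V)\in{\cal P}$ by
$$
\Gamma(V)(x)=\Ex\bigl[V(\varepsilon-x)+x\cdot\varepsilon\bigr].
$$
The gradient of $\Gamma(V)$ at $0$ is $\Ex\varepsilon$. Its Hessian at $0$ is
$\Ex\nabla^2V(\varepsilon)$, the Fisher information for the shift. The
differential of $\Gamma$ at $V$ is
$$
R\longmapsto\Ex R(\varepsilon-x)
-{\rm Cov}\bigl(R(\varepsilon),\,V(\varepsilon-x)+x\cdot\varepsilon\bigr).
$$
Take $V_*=c_1|x|^2+c_2|x|^D$. As $c_1\to1/2$ and $c_2\downarrow0$, the covariance
tends to a constant in $x$. The differential therefore tends to Gaussian
smoothing followed by reflection, which is invertible on ${\cal P}$. By symmetry
and rescaling we can fix $c_1,c_2>0$ so that the differential is invertible and
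the Fisher information is $\JJ$. Then $\Gamma(V_*)=|x|^2/2+\alpha_*$ with
$\alpha_*\in{\cal A}$. The inverse function theorem gives a small open ball
${\cal O}\subset{\cal A}$ with center $\alpha_*$ and a smooth family of strongly
convex polynomials $V_\beta$, close to $V_*$, such that
$$
\Gamma(V_\beta)=|x|^2/2+\beta,\qquad\beta\in{\cal O}.
$$
All the corresponding densities have mean $0$ and Fisher information $\JJ$.

The model with index $\alpha$ consists of i.i.d. pairs $X_j=(Y_j,Z_j)$. The
covariate $Z_j\in{\cal O}$ has density proportional to
$1+c\langle\alpha-\alpha_*,\beta-\alpha_*\rangle$, where the constant $c$ is
chosen so that $\Ex Z_j=\alpha$. The index $\alpha$ ranges over a closed cube
$\mathsf A_0$ about $\alpha_*$, so small that this expression stays in
$[1/2,3/2]$. Further,
$$
Y_j=\vartheta+\varepsilon_j,\qquad
\varepsilon_j\mbox{ given }Z_j\mbox{ has density proportional to }e^{-V_{Z_j}} .
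$$
With $\bar\vartheta_N=N^{-1}\sum_{j=1}^NY_j$ these models satisfy ${\cal R}_m$
(a procedure may move this mean into $\Theta$ if necessary). The score
$\nabla V_{Z_j}(Y_j-u)$ and the information $\II\equiv\JJ$ do not depend on
$\alpha$, so a procedure \eqref{proc} uses the same maps $U_j$ for all $\alpha$.
Fix a closed cube $\mathsf K_0\subset\Theta$ and let $\Pb$ be the joint law of
everything when $(\vartheta,\alpha)$ is uniform on
$\mathsf K_0\times\mathsf A_0$. By convexity $\hat\vartheta_n$ is the MLE.

\begin{theorem}\label{T3}
Let either $a_*=a_m$, or $m\le\max(d,d^2/75)$ and $a_*=b_m$. If
$\delta\le1/a_*$, then in the models above every $m$-step procedure of type
$\kappa$ satisfies
\begin{equation}\label{low}
\lim_{\eta\to0}\ \limsup_{n\to\infty}\
\Pb\Bigl(|\vartheta^\star_{n,n}-\hat\vartheta_n|\le\eta N^{-a_*/2}\Bigr)=0 .
\end{equation}
Consequently, for a set of $(\vartheta,\alpha)$ of positive measure
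$\sqrt n(\vartheta^\star_{n,n}-\vartheta)$ does not converge in law to
${\cal N}(0,\JJ)$. If $\delta<1/a_*$, then
$\sqrt n\,|\vartheta^\star_{n,n}-\vartheta|\to\infty$ in $\Pb$-probability.
\end{theorem}

Theorems \ref{T1}, \ref{T2}(i) and \ref{T3} give the table in the Introduction.
Put $\rho_j=\rho^{a_j}$ in the first case of Theorem \ref{T3} and
$\rho_j=\rho^{b_j}$ in the second. We reduce the theorem to the following
statement without noise, which is proved in Section 2.4.

\begin{lemma}\label{L}
Let $K\ge1$ and let $(\vartheta,\alpha)$ be uniform on a product of cubes
$\mathsf K\times\mathsf A\subset\RR^d\times{\cal A}$ with sides at least $\rho/K$
and $\sigma/K$, where $\|\alpha\|\le K$ on $\mathsf A$. Fix $T\in{\cal P}$ with
$\|T-|x|^2/2\|\le K\rho_m$. For $0\le j\le m$ let $u_j\in\RR^d$ be a Borel
function of $y_0,\ldots,y_{j-1}$, where
$$
y_i=\nabla(T+\alpha)(u_i-\vartheta).
$$
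Then for every $\epsilon>0$ there is $M$ such that $|u_m-\vartheta|\ge\rho_m/M$
with probability at least $1-\epsilon$ for all small $\rho$. Both $M$ and the
bound on $\rho$ depend only on $d,m,K,\epsilon$.
\end{lemma}

{\bf Proof of Theorem \ref{T3}.} The random polynomials
$\Phi_j(x)=V_{Z_j}(\varepsilon_j-x)$ are i.i.d. with mean $|x|^2/2+\alpha$. With
$\zeta=n^{-1/2}\sum_{j=1}^n(\Phi_j-\Ex\Phi_j)$ we have
\begin{equation}\label{hn}
h_n(u)=-\nabla(T+\alpha)(u-\vartheta),\qquad T=|x|^2/2+\tau\zeta ,
\end{equation}
and $\tau\le\rho_m$ because $\delta a_*\le1$.

We use Prokhorov's theorem (see \cite{BC16} for the multivariate form):
\emph{normalized centered sums of i.i.d. vectors with finite non-degenerate
covariance converge to the normal law in total variation, provided some
convolution power of their law has a non-zero absolutely continuous component.}
To apply it to $\Phi_j$, suppose that a linear functional is constant on the
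range of the map $(\beta,\varepsilon)\mapsto V_\beta(\varepsilon-\cdot)$.
Averaging over $\varepsilon$ shows that it vanishes on ${\cal A}$. So it has the
form $R\mapsto v\cdot\nabla R(0)+{\rm tr}(\BB\nabla^2R(0))$ with a symmetric
matrix $\BB$, and $-v\cdot\nabla V_*+{\rm tr}(\BB\nabla^2V_*)$ is constant. The
terms of degree $D-1$ give $v=0$. Those of degree $D-2$ give
$|x|^2\,{\rm tr}\,\BB+(D-2)\,x\cdot\BB x=0$, whence $\BB=0$. Thus the covariance
$\Sigma_\alpha$ of $\Phi_j$ is non-degenerate. As the domain of the map is
connected, it follows also that the ranges of its differentials at finitely many
points span ${\cal P}$. The sum of that many copies of the map is a submersion on
an open set, which gives the absolutely continuous component.

For fixed $(\vartheta,\alpha)$ the terms $j\le N$ contribute to $\zeta$ a
function of $X^N$ tending to zero in probability, and the other terms are
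independent of $X^N$. By dominated convergence the law of
$(\vartheta,\alpha,W,\zeta)$ is therefore within $o(1)$ in total variation of the
following law $\Pb'$. Given $(\vartheta,\alpha)$, the variables $W$ and
$\zeta\sim{\cal N}(0,\Sigma_\alpha)$ are independent. If $\kappa=1$, then $W$ has
its true law. If $\kappa=0$, then
$W\sim{\cal N}(\vartheta,\rho^2\Sigma'_\alpha)$, where $\Sigma'_\alpha$ is the
covariance of $\varepsilon_j$. Both covariances are continuous in $\alpha$ and
non-degenerate.

Split $\mathsf K_0$ and $\mathsf A_0$ into equal cubes with sides of order $\rho$
and $\sigma$ respectively. Define $\Qb$ in the same way as $\Pb'$, but draw
$(W,\zeta)$ with $(\vartheta,\alpha)$ replaced by the centers of their cubes. The
Kullback--Leibler divergence of $\Pb'$ from $\Qb$ is bounded in $n$. This is
clear for the Gaussian components. For $\kappa=1$ each of the $N+1$ learning
observations contributes $O(\rho^2)$: the divergence between the covariate
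densities is $O(\rho^2)$, and a shift by $x=O(\rho)$ adds $|x|^2/2+\alpha(x)$.
Hence $\Pb'(\Omega)\le C/\ln(1/\Qb(\Omega))$ for every event $\Omega$.

Under $\Qb$ we run the procedure on the function \eqref{hn}. Condition on the two
cubes and on $W,\zeta,\omega$. Then $(\vartheta,\alpha)$ is uniform on the
product of the cubes, the procedure is deterministic, and $\|\zeta\|\le K$
outside an event of small probability. Apply Lemma \ref{L} with the last point
replaced by $u_m+\tau\nabla\zeta(0)=u_m-h_n(\vartheta)$. We obtain
$$
\lim_{\eta\to0}\limsup_{n\to\infty}
\Qb\bigl(|u_m-h_n(\vartheta)-\vartheta|\le\eta\rho_m\bigr)=0 .
$$
The same follows for $\Pb'$ and then for $\Pb$. Since
$(\hat\vartheta_n-\vartheta-h_n(\vartheta))/\tau\to0$ in probability, this proves
\eqref{low}. The last assertion follows because $\rho_m/\tau\to\infty$ if
$\delta a_*<1$.

By the Bernstein--von Mises theorem \cite[Theorem 10.1]{vdV98}, the conditional
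law of $\sqrt n(\hat\vartheta_n-\vartheta)$ given $(\alpha,X^n,\omega)$ tends in
probability to ${\cal N}(0,\JJ)$ in total variation. Therefore
$$
\Ex e^{-n|\vartheta^\star_{n,n}-\vartheta|^2}
=3^{-d/2}\,\Ex e^{-n|\vartheta^\star_{n,n}-\hat\vartheta_n|^2/3}+o(1).
$$
By \eqref{low} the upper limit is less than $3^{-d/2}$. Convergence to
${\cal N}(0,\JJ)$ for almost all $(\vartheta,\alpha)$ would make the limit equal
to $3^{-d/2}$. \hfill$\square$

\subsection{Proof of the lemma}

Here $O(\cdot)$ is deterministic, $\rho$ is small, and the constants $C,c>0$
depend only on $d,m,K$ and the current value of $M$. We say that a property
involving $M$ holds \emph{typically} if for every $\epsilon>0$ some $M$ gives it
probability at least $1-\epsilon$, with the uniformity stated in the lemma.

We may suppose that $u_0,\ldots,u_{m-1}$ are always distinct, since a repeated
query can be answered from memory and replaced by a new point. Put
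$w_i=u_i-\vartheta$, $L_v(x)=v\cdot x$ and $\Pi_j=\rho_0\cdots\rho_j$. In both
cases \eqref{rec} implies
\begin{equation}\label{ineq}
\rho_{j+1}\le\rho\rho_j,\qquad\rho_{j+1}\le\sigma\Pi_j .
\end{equation}
As $u_0$ is constant, typically $|w_0|\ge\rho_0/M$.

{\it Step 1. Lifts.} Let $w=(w_0,\ldots,w_j)$, $j<m$, with $|w_i|\ge\mu_i$ and
$0<\mu_i\le1$. A \emph{lift} of $R\in{\cal P}$ is a polynomial $A\in{\cal A}$
with $\nabla A(w_i)=\nabla R(w_i)$ for all $i\le j$. Let $\|R\|_w$ be the
smallest norm of a lift. The smallest lift is linear in $R$.

Take the coordinate unit vectors and their normalized pairwise sums, and rotate
this system so that each of its vectors $\xi$ satisfies
$|\xi\cdot w_i|\ge c|w_i|$ for all $i$. A random rotation does this with positive
probability. The forms $\xi\cdot x$ for the first $d$ vectors and $(\xi\cdot x)^2$
for all of them make up a uniformly well conditioned basis of the polynomials of
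degree at most 2. With $q_i=\xi\cdot w_i$ and $\Psi(q)=\prod_i(1-q/q_i)$ define a
linear map $\Lambda$ on this basis by
\begin{equation}\label{ridge}
\begin{split}
\Lambda(\xi\cdot x)&=\int_0^{\xi\cdot x}
\Bigl[1-\Psi(q)\Bigl(1+q\sum_iq_i^{-1}\Bigr)\Bigr]{\rm d}q,\\
\Lambda\bigl((\xi\cdot x)^2\bigr)&=\int_0^{\xi\cdot x}2q\,[1-\Psi(q)]\,{\rm d}q .
\end{split}
\end{equation}
Both integrands are divisible by $q^2$, and $\Psi(q_i)=0$. So these are lifts,
and for all vectors $v$ and quadratic forms $Q$
\begin{equation}\label{cost}
\|\Lambda L_v\|\le\frac{C|v|}{\mu_0\cdots\mu_j\,\min_i\mu_i},\qquad
\|\Lambda Q\|\le\frac{C\|Q\|}{\mu_0\cdots\mu_j}.
\end{equation}
If $|w_i|\ge\rho_i/M$ for $i\le j$, $R\in{\cal P}$ and $|z|\le\rho_j$, it follows
that
\begin{equation}\label{shift}
\bigl\|R(\cdot+z)-R-L_{\nabla^2R(0)z}\bigr\|_w\le C\|R\|\,|z|/\Pi_j .
\end{equation}
Indeed, the linear part of this polynomial is $O(\|R\||z|^2)$, its other parts
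are $O(\|R\||z|)$, and the part in ${\cal A}$ is its own lift.

Call a subspace ${\cal V}\ne\{0\}$ of $\RR^d$ \emph{$M$-free at $\vartheta$ after
query $j$} if
$$
|w_i|\ge\rho_i/M\quad(i\le j),\qquad
\|L_v\|_w\le M\sigma|v|/\rho_{j+1}\quad(v\in{\cal V}).
$$
Such a subspace is $C$-free at every point $\vartheta+z$ with
$z=O(\rho_{j+1})$. Indeed, if $A$ lifts $L_v$ at $w$, then $A(\cdot+z)$ has
gradient $v$ at the points $w_i-z$, and $\|A(\cdot+z)\|_{w-z}\le C\|A\|$ by
\eqref{shift} and \eqref{ineq}.

{\it Step 2. The parameter cannot be located along a free subspace.} Fix $j<m$
and let $y=(y_0,\ldots,y_j)$, which determines $u_0,\ldots,u_{j+1}$. Divide
$\RR^d$ into cubic cells of side $\rho_{j+1}$. We prove the following claim.

\emph{Let $\mathsf E(y)\subset\RR^d$ be a jointly Borel family of sets. Suppose
that each cell $\mathsf c$ meeting $\mathsf E(y)$ contains a point at which some
${\cal V}$ is $M$-free after query $j$, and that all sections of
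$\mathsf E(y)\cap\mathsf c$ parallel to this ${\cal V}$ have volume at most
$\eta\rho_{j+1}^{\dim{\cal V}}$. Then $\vartheta\in\mathsf E(y)$ with probability
at most $C\eta$.}

For distinct non-zero $w_i$ the affine map
$\alpha\mapsto(\nabla(T+\alpha)(w_i))_{i\le j}$ is onto, as is shown by the
polynomials $(w_i\cdot x)^3\,v\cdot(x-w_i)\prod_{l\ne i}|x-w_l|^2\in{\cal A}$.
For $\mathsf B\subset{\cal A}$ let $f_{\mathsf B}(\vartheta,y)$ be the volume of
the fiber over $y$ inside $\mathsf B$, divided by the Jacobian of this map. Here
$w_i=u_i(y)-\vartheta$, and we put $f_{\mathsf B}=0$ if some $w_i=0$. If $\alpha$
has Lebesgue measure on $\mathsf B$, then $f_{\mathsf B}(\vartheta,\cdot)$ is the
density of the adaptively obtained answers on the set where all $w_i\ne0$. This
follows from Fubini's theorem, applied to one answer at a time, because $u_i$
depends only on earlier answers. In particular
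$\int f_{\mathsf B}(\vartheta,y)\,{\rm d}y\le|\mathsf B|$.

Fix $y$, a cell $\mathsf c$ meeting $\mathsf E(y)$, a point
$\vartheta\in\mathsf c$, and $z\in{\cal V}$ with $|z|\le c\rho_{j+1}$. Let
$\chi(\alpha)$ be $\alpha$ plus the smallest lift at $w-z$ of
$(T+\alpha)(\cdot+z)-(T+\alpha)$. Then
$$
\nabla(T+\chi(\alpha))(w_i-z)=\nabla(T+\alpha)(w_i),\qquad i\le j,
$$
so $(\vartheta+z,\chi(\alpha))$ and $(\vartheta,\alpha)$ give the same answers.
We have $\nabla^2(T+\alpha)(0)=\JJ+O(\rho_m)$. By \eqref{ineq}, \eqref{cost} and
\eqref{shift}, for $\alpha\in\mathsf A$
$$
\|\chi(\alpha)-\alpha\|\le\|L_z\|_{w-z}+C|z|/\Pi_j\le C\sigma|z|/\rho_{j+1}.
$$
The map $\chi$ is affine, and by \eqref{shift} its linear part is within
$C|z|/\Pi_j$ of the identity. For small $c$ we get $\det\chi\ge1/2$ and
$\chi(\mathsf A)\subset3\mathsf A$, the concentric cube of triple side. Hence
$$
f_{\mathsf A}(\vartheta,y)\le2f_{3\mathsf A}(\vartheta+z,y).
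$$
Averaging over these $z$ and using the bound on the sections, we find
$$
\int_{\mathsf E(y)\cap\mathsf c\cap\mathsf K}f_{\mathsf A}(\vartheta,y)\,{\rm d}\vartheta
\le C\eta\int_{3\mathsf c\cap3\mathsf K}f_{3\mathsf A}(\vartheta,y)\,{\rm d}\vartheta .
$$
Sum over the cells, integrate over $y$ and divide by $|\mathsf K||\mathsf A|$.
This proves the claim. All sets to which we apply it are semialgebraic in
$(\vartheta,u_0,\ldots,u_{j+1})$, hence Borel.

Take for $\mathsf E(y)$ the set of points within $\eta\rho_{j+1}$ of $u_{j+1}$ at
which some subspace is $M$-free. We obtain:

$(*)$ \emph{If typically some subspace is $M$-free after query $j$, then
typically $|w_{j+1}|\ge\rho_{j+1}/M$.}

{\it Step 3. The case $\rho_j=\rho^{a_j}$.} Here $\rho_{j+1}=\sigma\rho_j\Pi_j$.
If $|w_i|\ge\rho_i/M$ for $i\le j$, then $\RR^d$ is $C$-free by \eqref{cost}. The
lemma follows from $(*)$ by induction.

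{\it Step 4. The case $\rho_j=\rho^{b_j}$, $m\le d$.} Now
$\sigma/\rho_{j+1}=\rho_j^{-2}$. For $j<m$ let $H_j$ be the affine hull of
$u_0,\ldots,u_j$, so that $\dim H_j<d$. We show by induction that typically
\begin{equation}\label{dist}
{\rm dist}(\vartheta,H_i)\ge\rho_i/M,\qquad i\le j.
\end{equation}
This is known for $j=0$. Suppose that \eqref{dist} holds. Let $\bar w$ be the
point of $H_j-\vartheta$ nearest to $0$, and put
$\lambda(x)=\bar w\cdot x/|\bar w|^2$. For $v$ normal to $H_j$ we have
$\lambda(w_i)=1$ and $v\cdot w_i=v\cdot\bar w$. Hence
$$
(v\cdot x)\,\lambda(x)^2-\tfrac23\,(v\cdot\bar w)\,\lambda(x)^3
$$
is a lift of $L_v$ of norm at most $C|v|/\rho_j^2$. So the normal space of $H_j$
is $C$-free. If $j+1<m$, apply Step 2 to the set where \eqref{dist} holds and
${\rm dist}(\vartheta,H_{j+1})<\eta\rho_{j+1}$, taking for ${\cal V}$ a line
normal to $H_{j+1}$. This continues the induction. For $j=m-1$ apply $(*)$.

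{\it Step 5. A property of cubic forms.} From now on $d<m\le d^2/75$ and
$\nu=\lceil2d/5\rceil$. Let ${\cal B}$ be a space of cubic forms of codimension
at most $d(m+d)\le2d^3/75$. Denote by $s_{\cal B}(x)$ the $\nu$-th largest
singular value of the map ${\cal B}\ni B\mapsto\nabla B(x)\in\RR^d$. We claim
that
\begin{equation}\label{vol}
{\rm vol}_\nu\bigl\{x\in H:\ |x|\le\sqrt d,\ s_{\cal B}(x)\le\sqrt\gamma\bigr\}
\longrightarrow0\quad\mbox{as }\gamma\to0,
\end{equation}
uniformly in ${\cal B}$ and in the $\nu$-dimensional affine plane $H$.

Let ${\cal V}$ be the subspace parallel to $H$. The restrictions to ${\cal V}$ of
the gradients of all cubic forms make up a space of dimension
$\binom{\nu+2}3+(d-\nu)\binom{\nu+1}2$. Those coming from ${\cal B}$ form a space
${\cal F}$ of quadratic maps ${\cal V}\to\RR^d$ with
$$
\dim{\cal F}-(\nu-1)\binom{\nu+1}2
\ge\binom{\nu+1}2\Bigl(d-\frac53(\nu-1)\Bigr)-\frac{2d^3}{75}>0,
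$$
because the two factors exceed $2d^2/25$ and $d/3$. Let $l$ be the largest
dimension of the space of values of ${\cal F}$ at a point of ${\cal V}$. Near a
point where it is attained, some $l$ coordinates determine these values. So an
element of ${\cal F}$ for which these coordinates vanish identically is zero,
and $\dim{\cal F}\le l\binom{\nu+1}2$. Hence $l\ge\nu$.

The sum of the squared $\nu\times\nu$ minors of $B\mapsto\nabla B(x)$, in
orthonormal bases, is thus a homogeneous polynomial in $x$ that does not vanish
identically on ${\cal V}$. Its restriction to $H$ has the same leading part and
is non-zero too. As ${\cal B}$ and the planes $H$ meeting the ball vary, these
restrictions form a compact family of non-zero polynomials of bounded degree.
Their small sublevel sets in the ball therefore have uniformly small volume. On
the ball they are at most $Cs_{\cal B}(x)^2$, which proves \eqref{vol}.

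{\it Step 6. The case $\rho_j=\rho^{b_j}$, $d<m\le d^2/75$.} Let
$\mathsf G_j(M)$ be the set of points at which some $\nu$-dimensional subspace is
$M$-free after query $j$. By $(*)$ it is enough to show that typically
$\vartheta\in\mathsf G_j(M)$ for all $j<m$. For $j=0$ this follows from
\eqref{cost}. Let $j\ge1$. By Step 2, applied after query $j-1$, it suffices to
find for given $M,\eta$ a number $M'$ with the following property: in every cell
of side $\rho_j$, all $\nu$-dimensional plane sections of
$\mathsf G_{j-1}(M)\setminus\mathsf G_j(M')$ have volume at most
$C\eta\rho_j^\nu$.

Fix a point $\vartheta^\circ\in\mathsf G_{j-1}(M)$ in the cell. Write
$\vartheta=\vartheta^\circ+z$, $|z|\le\sqrt d\,\rho_j$, and
$w_i^\circ=u_i-\vartheta^\circ=w_i+z$. Throughout the cell
$|w_i|\ge\rho_i/(2M)$ for $i<j$. We discard the ball $|w_j|<\eta\rho_j$. Let
$\gamma>0$ be a small constant, to be chosen in terms of $M$ and $\eta$.

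Suppose first that $|w_j^\circ|\ge\gamma\rho_{j-1}$. Then \eqref{cost} gives
$$
\|L_v\|_w\le\frac{C_\gamma|v|}{\Pi_{j-1}\rho_{j-1}^2}
\le\frac{C_\gamma|v|}{\rho_j^2},
$$
so the whole space is free on the cell.

Suppose now that $|w_j^\circ|<\gamma\rho_{j-1}$. Let $\Lambda_z$ be the map
\eqref{ridge} for the points $w_0,\ldots,w_{j-1}$ only. We choose the directions
$\xi$ at $z=0$, and they remain admissible on the cell. For $R$ of degree at most
2 let
$$
E_zR=\nabla(R-\Lambda_zR)(w_j)
$$
be the error at the remaining point. With $q=\xi\cdot w_j$,
$$
E_z(\xi\cdot x)=\xi\,\Psi(q)\Bigl(1+q\sum_{i<j}q_i^{-1}\Bigr),\qquad
E_z\bigl((\xi\cdot x)^2\bigr)=2\xi\,q\Psi(q).
$$
Here $q/q_i=O(\gamma)$. The shift by $z$ subtracts the same number
$\xi\cdot z$ from $q$ and from all $q_i$, and the derivative of $q\Psi(q)$ with
respect to this number is $-1+O(\gamma)$. Hence for all $v$ and all quadratic
forms $Q$
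\begin{equation}\label{res}
E_zL_v=v+O(\gamma|v|),\qquad E_zQ=E_0Q-\nabla Q(z)+O(\gamma\|Q\||z|),
\end{equation}
with constants independent of $\gamma$.

Let ${\cal B}$ be the space of cubic forms $B$ such that
$$
\nabla B(w_i^\circ)=0\quad(0\le i\le j),\qquad
E_0(\partial B/\partial x_l)=0\quad(1\le l\le d).
$$
It does not depend on $z$, and its codimension is at most $d(m+d)$. For
$B\in{\cal B}$ put $Q=z\cdot\nabla B$. Then $E_0Q=0$ and
$\nabla Q(z)=2\nabla B(z)$. By \eqref{res}, for small $\gamma$ the equation
$E_z(L_v+Q+L_{\nabla B(z)})=0$ has a unique solution $v=v(B)$. It is linear in
$B$, and
\begin{equation}\label{vB}
v(B)=\nabla B(z)+O(\gamma\|B\|\rho_j^2).
\end{equation}
Modulo constants $B(\cdot+z)=B+Q+L_{\nabla B(z)}$, and this polynomial has zero
gradient at $w_0,\ldots,w_j$. Therefore
$$
A=B+\Lambda_z\bigl(L_{v(B)}+Q+L_{\nabla B(z)}\bigr)
$$
is a lift of $L_{v(B)}$ at all the points $w_0,\ldots,w_j$. By \eqref{cost} and
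\eqref{ineq},
$$
\|A\|\le C\|B\|\Bigl(1+\frac{\rho_j}{\Pi_{j-1}}
+\frac{\rho_j^2}{\rho_{j-1}\Pi_{j-1}}\Bigr)\le C\|B\|.
$$
If $s_{\cal B}(z/\rho_j)>\sqrt\gamma$ and $\gamma$ is small, then by \eqref{vB}
the map $B\mapsto v(B)$ has $\nu$ singular values of size at least
$\sqrt\gamma\,\rho_j^2/2$. So $\|L_v\|_w\le C\gamma^{-1/2}|v|/\rho_j^2$ on a
subspace of dimension $\nu$, and $\vartheta\in\mathsf G_j(M')$ for a suitable
$M'$. By \eqref{vol} we can choose $\gamma$ so that the remaining points have
sections of volume at most $\eta\rho_j^\nu$. The lemma is proved.
\hfill$\square$

\section{Examples}

The first example shows that the weights in \eqref{mean} matter even in the
simplest time series. The second places the scalar lower bound inside the class
\eqref{ar}.

\subsection{Example 1.}

Let $X_j=\vartheta X_{j-1}+\varepsilon_j$, $0<|\vartheta|<1$, with standard
Gaussian noise, and let $\bar\vartheta_N$ be the least squares estimator on the
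learning interval. Here $\II(u)=(1-u^2)^{-1}$ and
$h_k(u)=\gamma_k(\hat\vartheta_k-u)$, where
$\gamma_k=k^{-1}\sum_{j\le k}X_{j-1}^2=\II(\vartheta)+O(\tau)$ in probability. A
scoring step turns the error $x=u-\hat\vartheta_k$ into
$$
x\bigl[1-\gamma_k(1-u^2)\bigr]
=\gamma_k(2\hat\vartheta_k+x)\,x^2+O(\tau|x|).
$$
For $\delta\le1/4$ two ordinary steps therefore leave the error
$$
\Bigl(\frac{2\vartheta}{1-\vartheta^2}\Bigr)^3(\bar\vartheta_N-\vartheta)^4\,(1+o(1)).
$$
If $1/5<\delta<1/4$, the usual two-step estimator $t_1$ is not even
$\sqrt n$-consistent. By Theorem \ref{T1} the combination
$(p_0^2t_1-p_1^2t_0)/(p_0^2-p_1^2)$ of the same quantities is efficient.

\subsection{Example 2.}

Let $d=1$ and $X_j=\vartheta+\varepsilon_j$, where $\varepsilon_j$ has density
proportional to $e^{-V_\alpha}$, $\alpha\in\mathsf A_0$. This is \eqref{ar} with
$S(\vartheta,x)=\vartheta$. All these models have $\II\equiv1$, and the sample
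mean serves as a common preliminary estimator. The function $\dot\ell$ now
depends on $\alpha$, so we consider procedures of type 0 whose maps $U_j$ do not
depend on $\dot\ell$. Repeated scoring and \eqref{mean} with $\kappa=0$ are of
this kind.

For $\Phi_j(x)=V_\alpha(\varepsilon_j-x)$ we still have
$\Ex\Phi_j=x^2/2+\alpha$, and
$$
\Phi_j(x)-\Ex\Phi_j(x)=\sum_{i=1}^{D-1}
\bigl(\varepsilon_j^i-\Ex\varepsilon_j^i\bigr)\frac{V_\alpha^{(i)}(-x)}{i!}.
$$
For every $\alpha$ the derivatives on the right form a basis of the same
subspace of ${\cal P}$, the polynomials of degree less than $D$. The curve
$(\varepsilon,\ldots,\varepsilon^{D-1})$ lies in no affine hyperplane, so
Prokhorov's theorem applies in this subspace. The rest of the proof of Theorem
\ref{T3} is unchanged. Hence for these procedures the threshold $1/F_{2m+1}$ is
exact already among the scalar models \eqref{ar}.

\section{Discussion}

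The one-step procedure of type 1 is $\bar\vartheta_N+p_0-R_N(p_0)$, where $R_N$
is a quadratic map and $p_0=\II(\bar\vartheta_N)^{-1}h_k(\bar\vartheta_N)$ is a
running mean. It is therefore recurrent, like the one-step process of
\cite{KM16}. It needs only $\delta>1/3$, which is optimal for its type in every
dimension. For $m\ge2$ we do not claim a recurrent form.

Theorem \ref{T3} is a worst-case bound for the class \eqref{proc}. It does not
cover procedures that use other statistics of the full sample, such as the
observed information or values of the estimator-process at earlier times. Nor
does it cover those that use further expectations under the model, such as the
function $(\vartheta,u)\mapsto\Ex_\vartheta h_k(u)$. For $d\ge2$ our least
favorable models are Markov sequences with a vector state, not scalar time
series \eqref{ar}.

The exact thresholds for $d\ge2$ and $m>\max(d,d^2/75)$ remain open. For type 0
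and $m>r(d)$ they lie between $1/F_{2m+1}$ and $1/(2^m+1)$. The largest $m$ for
which $2^{-m}$ is optimal lies between $\max(d,[d^2/75])$ and $r(d)$. It equals
$r(d)$ for $d=1,2$, and we do not know whether this is so for all $d$.

\end{document}
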